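# A short proof of triple descent in quantum linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model trained on the outcome frequencies of a quantum measurement becomes unstable twice as the number of outcomes grows. Lo Monaco *et al.* proved that its test variance has a classical peak at informational completeness and a quantum peak, caused by shot noise, at interpolation. We give a shorter, self-contained proof under the same hypotheses. For the quantum peak we remove one shot from the record and expand a resolvent once. This treats the multinomial data directly, with no Gaussian surrogate and no imported random-matrix limit theorem. The ridgeless divergence then takes a few lines, and the ridge-rounded profile follows with its exact constants and a bounded remainder. For the classical peak, the mean leverage of one additional effect replaces all estimates on small eigenvalues.

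## I. Introduction

A quantum linear regression model measures a $d$-dimensional state with a fixed POVM of $m$ outcomes, and predicts an expectation value by a linear combination of the observed frequencies. Its weights are fitted on $n$ training states, each measured $N$ times. Large weights amplify the shot noise of a test measurement, so it matters when least squares produces them.

*Triple descent —* Lo Monaco *et al.* [1] showed that this happens at two thresholds. The test variance has a classical peak at $m=d^2$ (their Theorem 2). Their central result is a second, quantum peak at $m=n>d^2$, where the ridgeless variance diverges (Theorem 3) and ridge regression has an explicit rounded profile (Theorem 4). We prove all three theorems in the precise forms given in their Supplemental Material.

*The existing proof —* The only proof we know is that of Ref. [1]. For the quantum peak, it replaces every shot by a Gaussian vector. It then reaches a common covariance through two Gaussian couplings and an interpolation of variances, and applies the deterministic-equivalent theorem of Ref. [2]. A separate calculation handles a mixed trace, and a tensor-replication argument justifies differentiation in the penalty. For the classical peak, it uses a Marchenko–Pastur theorem for dependent coordinates, Lévy concentration, the Carbery–Wright inequality, and two inverse-moment bounds.

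*What replaces it —* Each shot is a small rank-one perturbation of the feature matrix, so a single resolvent expansion closes on the actual record (Lemma C2). The dependence of the noise on the training state is removed by one deterministic inequality (Lemma C1). The two scalars in the resulting formula are true expectations, so they are smooth in the penalty and no fixed-point equation has to be solved. For the classical peak, the regular part of the spectrum already exhausts an exact leverage identity, which leaves no room for anomalously small eigenvalues.

*Earlier work —* Interpolation peaks driven by label noise are well understood [3–5], also for quantum models [6,7]. Here the labels are exact and the record may be rank deficient.

Our tools have standard origins. Resolvent expansions of this type go back to Ref. [8]; see Ref. [9] for nonzero means and Refs. [10,11] for sums of independent matrices. The equations we reach are those of the information-plus-noise model [12], and writing them first with expected traces is customary in the Gaussian case [13]. The leverage of a fresh sample is the key quantity in Ref. [14]. From Ref. [1] we keep the reductions to matrix problems, the column-distance argument for $m<d^2$, the use of individual shots and a block resolvent, the square-root law for the loss, and the quadratic balance behind the profile. All of these are proved again below.

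Section II fixes the model, Sections III and IV describe the two peaks, and Section V concludes. The main text states the results informally. Exact statements and complete proofs follow in the Supplemental Material.

## II. Regression protocol and prediction error

*Features and estimators —* The POVM $(\mu_k)_{k\le m}$ assigns to a state $\rho$ the probabilities $p(\rho)_k=\operatorname{Tr}(\mu_k\rho)$ and the single-shot covariance $\Sigma(\rho)=\operatorname{diag}p(\rho)-p(\rho)p(\rho)^T$. Column $i$ of $\hat P\in\mathbb R^{m\times n}$ holds the frequencies of $N$ shots on $\rho_i$, and all shots are independent. The labels are $y_i=\operatorname{Tr}(\mathcal O\rho_i)$, and the ridgeless readout is $\hat w=(\hat P^T)^+y$. The *centered ridge fit* minimizes $n^{-1}\|\hat P^Tw-y\|^2+\tau\|w_\perp\|^2$, where $w_\perp$ is the part of $w$ orthogonal to the all-ones vector $\mathbf 1$. We put $\eta=mN\tau$.

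*Targets —* Write $\mathcal O=c_{\mathcal O}I+\mathcal O_0$ with $\mathcal O_0$ traceless. All costs are quadratic, so we normalize $\operatorname{Tr}\mathcal O_0^2=1$; this is the division by $d\Delta_{\mathcal O}^2$ in Ref. [1]. As there, $c_{\mathcal O}$ is bounded and $\mathcal O_0$ is random and independent of everything else. Its coordinates form a unit vector $\theta\in\mathbb R^q$, with $q=d^2-1$.

*Costs —* The test variance of weights $w$ is
$$V(w)=w^T\bar\Sigma_{\rm te}w,\qquad \bar\Sigma_{\rm te}=\mathbb E_\sigma\Sigma(\sigma),$$
where $\sigma$ is a Haar-random pure state. For the centered ridge fit, $F_\eta$ denotes the test variance. The ideal-test error $G_\eta$ is the squared Hilbert–Schmidt distance between $\mathcal O_0$ and the traceless part of $\sum_kw_k\mu_k$.

## III. The classical peak

Let $w_{\rm ex}$ be the shortest weight vector that reconstructs the projection of $\mathcal O$ onto the span of the effects.

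**Theorem 1** (Classical peak, informal). *For a Haar rank-one POVM with $d^2/m\to\gamma_C$, the target average of $V(w_{\rm ex})$ tends to $\min\{1,\gamma_C^{-1}\}/|1-\gamma_C|$.*

*Why small eigenvalues do not contribute —* The variance is essentially the trace of an inverse frame operator, and the delicate case is $m>d^2$. By symmetry, one extra effect has mean leverage exactly $d^2/(m+1)$. The regularized inverse already accounts for this value as the regularization vanishes. Any further inverse weight would raise the leverage with positive probability, which the identity forbids.

## IV. The quantum peak

We let $d\to\infty$ with
$$\kappa_d=\frac{q}{m-1}\to\kappa\in(0,1),\qquad \gamma_d=\frac{m-1}{n}\to\gamma\in(0,\infty),\qquad \alpha_d=\frac N{d(d+1)}\to\alpha\in(0,\infty).\tag{1}$$
The hypotheses are those of Ref. [1]: bounded training and measurement frames, nondegenerate shot noise, and training states that do not collapse onto their mean.

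**Theorem 2** (Ridgeless divergence, informal). *At $\gamma=1$, $V(\hat w)\to\infty$ in probability, both for a single random target and on average over targets. Rank-deficient records are included.*

*Three values of the loss —* Let $\ell(\eta)$ be the rescaled minimum of the ridge objective. Lemma C2 and a rank count give $\ell(\eta)\asymp\sqrt\eta$. A ridgeless solution $x_0$ is a competitor in the ridge problem, so $\eta\|x_0\|^2\ge\ell(\eta)-\ell(0)\ge\ell(\eta)-\ell(\eta^2)$. Thus $\|x_0\|^2\gtrsim\eta^{-1/2}$ for every small $\eta$.

**Theorem 3** (Rounded profile, informal). *Near $(\gamma,\eta)=(1,0)$, with the coefficients of Eq. (D3),*
$$F_\eta=\frac{C_V}{\sqrt{(\gamma-1)^2+4h\eta}}+O(1),\qquad G_\eta=\frac{C_G}{\sqrt{(\gamma-1)^2+4h\eta}}+O(1).$$

*Trace regularity —* The coefficients are evaluated at finite $d$ and need not converge. The trace-regularity assumption of Ref. [1] is needed only to replace them by their limits.

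## V. Conclusions

The quantum peak follows from one resolvent expansion, and the classical peak from one leverage identity. The argument also gives the Marchenko–Pastur law for the POVM frame, and a lower bound of order $|\gamma-1|^{-1}$ on the ridgeless variance that needs no assumption on small singular values. We have not revisited the other results of Ref. [1], such as the frame outlier, the mean corrections for uncentered ridge, the complete Haar curves, and interpolation below informational completeness.

# Supplemental Material

Appendix B proves Theorem 1. Appendices C and D, which are independent of it, prove Theorems 2 and 3.

## A. Conventions and standard inequalities

Hermitian operators are identified with their real coordinates in a Hilbert–Schmidt orthonormal basis. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We use the following standard facts.

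1. *Efron–Stein* [15]. If changing any one of $r$ independent inputs changes $f$ by at most $\delta$, then $\operatorname{Var}f\le r\delta^2$.
2. *Gaussian Poincaré and hypercontractivity* [15,16]. A polynomial $f$ of degree at most four in independent standard Gaussians satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, and $\|f\|_{L^r}\le(r-1)^2\|f\|_{L^2}$ for $r\ge2$.
3. *Gaussian sample covariance* [17]. For $m\ge d$ independent standard complex Gaussian vectors $g_k\in\mathbb C^d$, $\|m^{-1}\sum_kg_kg_k^\dagger-I\|=O_{\mathbb P}(\sqrt{d/m})$.
4. *Unitary Poincaré* [18]. A function of a Haar unitary in $U(d)$ that is 1-Lipschitz for $\|\cdot\|_F$ has variance $O(1/d)$.

*Target laws —* Ref. [1] allows $\theta$ to be uniform on the sphere, to have independent symmetric entries $\pm q^{-1/2}$, or to be a Haar conjugate of a fixed traceless unit operator. In each case, for symmetric $A$,
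$$\mathbb E\theta=0,\qquad \mathbb E\,\theta^TA\theta=\operatorname{Tr}A/q,\qquad \operatorname{Var}(\theta^TA\theta)=O(\|A\|^2/d).\tag{A1}$$
The means follow from symmetry; for conjugates we use that conjugation acts irreducibly on traceless operators. For signs, expanding the square bounds the variance by $2\|A\|_F^2/q^2$. For conjugates, $\theta^TA\theta$ is $4\|A\|$-Lipschitz in the unitary, so fact 4 applies. The sphere is a mixture of conjugacy classes, all with the same mean.

## B. Test variance at informational completeness

**Theorem B1** (Classical peak). *Let the POVM be Haar rank-one, with $d^2/m\to\gamma_C\in(0,\infty)$. Then, in probability,*
$$\mathbb E_\theta V(w_{\rm ex})\to\frac{\min\{1,\gamma_C^{-1}\}}{|1-\gamma_C|},$$
*where the limit is $+\infty$ at $\gamma_C=1$.*

*Proof.* The polar factor of a Gaussian matrix is a Haar isometry. We may therefore take $\mu_k=\Omega^{-1/2}x_k\Omega^{-1/2}/m$, where $x_k=g_kg_k^\dagger$ and $\Omega=m^{-1}\sum_kg_kg_k^\dagger$. Regard $x_k$ as a vector in $\mathbb R^{d^2}$, let $\iota$ be the vector of the identity, and put $\Phi=\sum_kx_kx_k^T$.

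Rank-one projectors span the Hermitian operators, so a nonzero linear functional of $x_k$ is a nonzero polynomial in the real coordinates of $g_k$. Hence $x_k$ almost surely avoids any given proper subspace, and $\operatorname{rank}\Phi=\min\{m,d^2\}$.

*Quadratic forms —* Let $x=gg^\dagger$ be an independent copy, let $A\succeq0$, and put $f=x^TAx$. Wick's formula gives $\mathbb Ef=\operatorname{Tr}A+\iota^TA\iota$, with $\|\iota\|^2=d$. Since $\|\nabla f\|\le4\|A\|\|g\|^3$, fact 2 gives
$$\|x^TAx-\operatorname{Tr}A\|_{L^6}=O(d^{3/2}\|A\|).\tag{B1}$$
For projectors $A_k$ independent of $x_k$, a deviation of $\delta d^2$ thus has probability $O(\delta^{-6}d^{-3})$. A union bound gives
$$\max_{k\le m}|x_k^TA_kx_k-\operatorname{Tr}A_k|=o_{\mathbb P}(d^2).\tag{B2}$$
Hölder's inequality and fact 2 also give $\|f\|_{L^2}\le81\,\mathbb Ef$. By the Paley–Zygmund inequality, there is an absolute constant $c_0>0$ such that
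$$\mathbb P\left(x^TAx\ge\tfrac12\operatorname{Tr}A\right)\ge c_0.\tag{B3}$$

*Reduction to an inverse trace —* Let $\mathsf M$ have columns $\mu_k$, so that $w_{\rm ex}=\mathsf M^+(c_{\mathcal O}\iota+\theta)$. Put $\pi=p(I/d)=\mathsf M^T\iota/d$. By fact 3, $m\mathsf M$ is $[x_1\cdots x_m]$ multiplied on the left by a matrix $I+o_{\mathbb P}(1)$. With (B2) for $A_k=I$, this gives
$$\max_k|m\pi_k-1|=o_{\mathbb P}(1),\qquad \|\mathsf M^+\|_F^2=(1+o_{\mathbb P}(1))\,m^2\operatorname{Tr}\Phi^+.$$
The identity and traceless parts of the target contribute additively, because $\mathbb E\theta=0$.

The vector $\mathsf M^+\iota=\mathsf M^+\mathsf M\mathbf 1$ is the projection of $\mathbf 1$ onto a subspace containing $m\pi$. So $\|\mathsf M^+\iota\|^2\le m$ and $\|\mathsf M^+\iota-\mathbf 1\|^2=o_{\mathbb P}(m)$. Its test variance is $o_{\mathbb P}(1)$, since $\bar\Sigma_{\rm te}\mathbf 1=0$ and $\bar\Sigma_{\rm te}\preceq\operatorname{diag}\pi$.

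For $w=\mathsf M^+\theta$, the operator $\tilde{\mathcal O}=\mathsf Mw$ has Hilbert–Schmidt norm at most one, and $V(w)=\sum_k\pi_kw_k^2-\mathbb E_\sigma[\operatorname{Tr}(\tilde{\mathcal O}\sigma)^2]$. The last term is at most $\mathbb E_\sigma\operatorname{Tr}(\tilde{\mathcal O}^2\sigma)\le1/d$. Also $q\,\mathbb E_\theta\|w\|^2=\|\mathsf M^+\|_F^2-\|\mathsf M^+\iota\|^2/d$. Hence
$$\mathbb E_\theta V(w_{\rm ex})=(1+o_{\mathbb P}(1))\,\frac mq\,t_0+o_{\mathbb P}(1),\qquad t_0=\operatorname{Tr}\Phi^+ .$$
It remains to show that $t_0\to\min\{1,\gamma_C\}/|1-\gamma_C|$.

*The case $\gamma_C>1$ —* Here $t_0$ is the trace of the inverse Gram matrix of the $x_k$. Its $k$th diagonal entry is $1/(x_k^TA_kx_k)$, where $A_k$ projects onto the orthogonal complement of the other vectors. Since $\operatorname{Tr}A_k=d^2-m+1$, (B2) gives $t_0\to1/(\gamma_C-1)$.

*Leverage of one more vector —* For $\lambda>0$ put
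$$t_\lambda=\operatorname{Tr}(\Phi+m\lambda)^{-1},\qquad \chi_\lambda=x^T(\Phi+m\lambda)^{-1}x,\qquad \psi(t)=\frac t{1+t}.$$
By Sherman–Morrison, $\psi(\chi_\lambda)=x^T(\Phi+xx^T+m\lambda)^{-1}x$. The $m+1$ vectors are exchangeable, so
$$(m+1)\,\mathbb E\psi(\chi_\lambda)=d^2-m\lambda\,\mathbb E\operatorname{Tr}(\Phi+xx^T+m\lambda)^{-1}.\tag{B4}$$
Adding or deleting one vector changes $t_\lambda$ by at most $1/(m\lambda)$. Thus $t_\lambda$ concentrates by fact 1, and $\chi_\lambda-t_\lambda\to0$ by (B1). By (B4), both converge in probability to the unique positive root $t(\lambda)$ of
$$\psi(t)+\lambda t=\gamma_C .$$
This is the Marchenko–Pastur equation. For $\gamma_C\le1$, the root increases to $\gamma_C/(1-\gamma_C)$ as $\lambda\downarrow0$.

*The case $\gamma_C=1$ —* We have $t_0\ge t_\lambda-(d^2-m)_+/(m\lambda)\to t(\lambda)$, and $t(\lambda)$ is arbitrarily large.

*The case $\gamma_C<1$ —* Now $\Phi$ is invertible and (B4) holds at $\lambda=0$, so $\mathbb E[\psi(\chi_0)-\psi(\chi_\lambda)]\to\lambda t(\lambda)$. Apply (B3) to $A=\Phi^{-1}-(\Phi+m\lambda)^{-1}$. On the event $t_0-t_\lambda\ge2\delta$, it gives $\chi_0\ge\chi_\lambda+\delta$ with conditional probability at least $c_0$. Since always $\chi_0\ge\chi_\lambda$,
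$$c_0\big[\psi(t(\lambda)+\delta)-\psi(t(\lambda))\big]\limsup_d\mathbb P(t_0-t_\lambda\ge2\delta)\le\lambda t(\lambda).$$
As $\lambda\downarrow0$, the right side vanishes and the bracket has a positive limit. Together with $t_0\ge t_\lambda$, this proves $t_0\to\gamma_C/(1-\gamma_C)$. ∎

## C. Regression with finite shots

### 1. Geometry and hypotheses

Let $p_i=p(\rho_i)$, and let $\bar\rho$ and $\bar p$ be the training means. Let $R\in\mathbb R^{q\times n}$ have columns $\sqrt{d(d+1)/n}\,(\rho_i-\bar\rho)$. Let the columns of $B\in\mathbb R^{q\times m}$ be the traceless parts of $\sqrt{m\alpha_d}\,\mu_k$. Put
$$X=\sqrt{mN/n}\,(\hat P-\bar p\mathbf 1^T),\qquad S=\mathbb EX=B^TR,$$
$$C_i=m\Sigma(\rho_i),\qquad C=\frac1n\sum_iC_i,\qquad C_{\rm te}=m\bar\Sigma_{\rm te}.$$
These matrices and $B$ vanish on the constant outcome direction, so we restrict their outcome indices to $\mathbf 1^\perp\cong\mathbb R^{m-1}$. In this notation, the hypotheses of Ref. [1] are Eq. (1) and, for constants $c,K>0$ and all large $d$,
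$$\|R\|^2\le K,\qquad \|B\|^2\le\alpha_dK,\qquad cI\preceq C,\,C_{\rm te}\preceq KI,\qquad \|R\|_F^2\ge cq.\tag{C1}$$
We assume them from now on. In particular $m\asymp n\asymp N\asymp q$, $\|S\|=O(1)$, and $\operatorname{rank}S\le q$. Our estimates are uniform under (C1). Random states and POVMs that satisfy it with probability tending to one are therefore covered by conditioning.

*Removing the uniform weight —* Write $w=w_0\mathbf 1+\sqrt{m\alpha_d}\,x$ with $x\perp\mathbf 1$, and put $X_c=X(I-\mathbf 1\mathbf 1^T/n)$. Since $\hat P^T\mathbf 1=\mathbf 1$, minimizing over $w_0$ centers the residual. The ridge objective, multiplied by $d(d+1)$, then has the minimum
$$\ell(\eta)=\min_x\left\{\|X_c^Tx-R^T\theta\|^2+\eta\|x\|^2\right\}.\tag{C2}$$
On every record, the component $x_0$ of $\hat w$ attains $\ell(0)$. For $\eta>0$ the minimizer is $W\theta$, where $W=(X_cX_c^T+\eta)^{-1}X_cR^T$. Thus
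$$V(\hat w)=\alpha_d\,x_0^TC_{\rm te}x_0,\qquad F_\eta=\alpha_d\,\theta^TW^TC_{\rm te}W\theta,\qquad G_\eta=\|(BW-I)\theta\|^2.\tag{C3}$$

### 2. Removing one shot

**Lemma C1** (State dependence of the noise). *For all $t\in\mathbb R^n$, $\big\|\sum_it_i(C_i-C)\big\|_F=O(\sqrt n)\,\|t\|$.*

*Proof.* Centering $t$ preserves the sum and does not increase $\|t\|$, so assume $\sum_it_i=0$. Put $\delta_i=p_i-\bar p$ and $\delta=\sum_it_i\delta_i$. The $\delta_i$ are the columns of $\sqrt{n/(mN)}\,S$, so $\|\delta_i\|=O(n^{-1/2})$ and $\|\delta\|=O(n^{-1/2})\|t\|$. Now
$$\sum_it_i\Sigma(\rho_i)=\operatorname{diag}\delta-\delta\bar p^T-\bar p\delta^T-\sum_it_i\delta_i\delta_i^T .$$
Each of the four terms has Frobenius norm $O(n^{-1/2})\|t\|$. Multiply by $m$. ∎

*Two block matrices —* Write $\operatorname{tr}=n^{-1}\operatorname{Tr}$. Fix $\eta>0$ and a deterministic $M\succeq0$ of bounded norm, and put $\Lambda=\eta I+zM$ for $z\in[0,1]$. A prime denotes $\partial_z$ at $z=0$; the variable $z$ is needed only for Theorem D2. Define
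$$L=\begin{pmatrix}\Lambda&X\\X^T&-I\end{pmatrix},\qquad \Gamma=L^{-1}=\begin{pmatrix}Q&QX\\X^TQ&-U\end{pmatrix},$$
where $Q=(\Lambda+XX^T)^{-1}$ and $U=I-X^TQX\succeq0$. A subscript $c$ means that $X_c$ replaces $X$. With the scalars
$$a=1+\mathbb E\operatorname{tr}(CQ),\qquad b=\mathbb E\operatorname{tr}U,$$
define the deterministic matrices
$$\bar L=\begin{pmatrix}\Lambda+bC&S\\S^T&-aI\end{pmatrix},\qquad \bar\Gamma=\bar L^{-1}=\begin{pmatrix}a\mathcal R&\mathcal RS\\S^T\mathcal R&-J/a\end{pmatrix},$$
where
$$T=a\Lambda+abC,\qquad \mathcal R=(T+SS^T)^{-1},\qquad J=I-S^T\mathcal RS=(I+S^TT^{-1}S)^{-1}.$$

**Lemma C2** (Resolvent of the measured record). *For deterministic $A$ of bounded norm, let $f(z)=\operatorname{tr}A(\Gamma-\bar\Gamma)$. Then $\mathbb E|f(z)|=O(n^{-1/2})$ uniformly in $z$, and $\mathbb E|f'|=O(n^{-1/4})$. The same holds with $\Gamma_c$ in place of $\Gamma$. The constants may depend on $\eta$.*

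*Proof.* *Concentration —* Pairing $L(x,r)$ with $(x,-r)$ gives $x^T\Lambda x+\|r\|^2$. Hence $\|\Gamma\|\le\max\{1,1/\eta\}$ for any matrix $X$, and the same bound holds for $\bar\Gamma$. A rank-one change of $X$ therefore changes $\Gamma$ by a bounded matrix of rank at most two, and changes $\operatorname{tr}A\Gamma$ by $O(1/n)$. This lets us pass from $X$ to $X_c$. By fact 1, applied to the columns, it also gives
$$\operatorname{Var}(\operatorname{tr}A\Gamma)=O(1/n).\tag{C4}$$

*One shot —* Write $L-\mathbb EL=\sum_sY_s$, a sum over the $nN$ independent shots. With $\mathbf e_j$ the coordinate vectors, a shot on $\rho_i$ with outcome $k$ contributes
$$Y_s=\begin{pmatrix}0&\xi\mathbf e_i^T\\ \mathbf e_i\xi^T&0\end{pmatrix},\qquad \xi=\sqrt{\frac m{nN}}\,(\mathbf e_k-p_i),\qquad \mathbb E\xi=0,\qquad \mathbb E\xi\xi^T=\frac{C_i}{nN}.$$
The matrix $\Gamma_s=(L-Y_s)^{-1}$ is bounded and independent of $Y_s$, and $\Gamma=\Gamma_s-\Gamma_sY_s\Gamma$. Therefore
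$$\mathbb E\operatorname{tr}(AY_s\Gamma)=-\mathbb E\operatorname{tr}(AY_s\Gamma_sY_s\Gamma).$$
Since $Y_s$ has rank at most two and norm $O(n^{-1/2})$, exchanging $\Gamma$ and $\Gamma_s$ on the right costs $O(n^{-5/2})$. Change $\Gamma$ to $\Gamma_s$, replace $Y_s$ by an independent copy $\tilde Y_s$, and change both factors $\Gamma_s$ back to $\Gamma$. Summing over the $O(n^2)$ shots gives
$$\mathbb E\operatorname{tr}A(L-\mathbb EL)\Gamma=-\mathbb E\operatorname{tr}(A\Xi\Gamma)+O(n^{-1/2}),\qquad \Xi=\sum_s\mathbb E[\tilde Y_s\Gamma\tilde Y_s\mid X].\tag{C5}$$

*Averaging the covariances —* Multiplying out, the blocks of the symmetric matrix $\Xi$ are
$$\Xi_{11}=-\frac1n\sum_iU_{ii}C_i,\qquad \Xi_{22}=\operatorname{diag}\big(\operatorname{tr}(C_iQ)\big)_{i\le n},\qquad \Xi_{12}\mathbf e_i=\frac1nC_iQX\mathbf e_i.$$
Lemma C1 controls all three:

- With $t_i=U_{ii}$, it gives $\|\Xi_{11}+(\operatorname{tr}U)C\|_F=O(1)$.
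- By duality, it gives $\|\Xi_{22}-\operatorname{tr}(CQ)I\|_F=O(n^{-1/2})\|Q\|_F=O(1)$.
- With $t=\mathbf e_i$, it gives $\|C_i\|=O(\sqrt n)$, so $\|\Xi_{12}\|_F=O(1)$.

An error of Frobenius norm $O(1)$ changes (C5) by $O(n^{-1/2})$. By (C4), so does replacing $\operatorname{tr}U$ and $\operatorname{tr}(CQ)$ by their means. We may thus replace $\Xi$ by $\operatorname{diag}(-bC,(a-1)I)=\mathbb EL-\bar L$. Since $L\Gamma=I$, (C5) becomes
$$\operatorname{tr}A=\mathbb E\operatorname{tr}(A\bar L\Gamma)+O(n^{-1/2}).$$
Substitute $A\bar\Gamma$ for $A$ and use (C4) to obtain the bound on $f(z)$.

*The derivative —* The first two $z$-derivatives of $\Gamma$ are bounded, because $\Gamma$ is bounded and $L$ is affine in $z$. The same then holds for $a$ and $b$, and hence for $\bar\Gamma$. So $|f'|\le(|f(z)|+|f(0)|)/z+O(z)$, for $\Gamma$ and for $\Gamma_c$. Take $z=n^{-1/4}$. ∎

*Three scalar relations —* Tracing the definition of $U$ gives the exact identity $b-(1-\gamma_d)=\mathbb E\operatorname{tr}(\Lambda Q)$. Lemma C2, applied to this identity and to the definitions of $a$ and $b$, yields
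$$ab\approx\operatorname{tr}J,\qquad 1-\frac1a\approx\operatorname{tr}(C\mathcal R),\qquad b-(1-\gamma_d)\approx\operatorname{tr}(a\Lambda\mathcal R).\tag{C6}$$
Here $\approx$ means that the difference and its derivative at $z=0$ tend to zero as $d\to\infty$ at fixed $\eta$.

## D. The peak at interpolation

Put $\epsilon=|\gamma-1|+\sqrt\eta$. In this appendix, the constants in $O(\cdot)$ and $\asymp$ depend only on $c,K,\kappa,\alpha$. Each estimate holds for all $d$ above a threshold that may depend on $\eta$, so $o(1)$ terms can be absorbed. Abbreviate
$$e=1/a,\qquad u=a\eta,\qquad v=ab,\qquad g=\eta\,\mathbb E\operatorname{tr}Q .$$
At $z=0$ we have $T=uI+vC$.

**Lemma D1** (Sizes near interpolation). *If $\epsilon$ is small enough, then at $z=0$ we have $v\asymp1$ and $b,g,e,u=O(\epsilon)$. All eigenvalues of $\mathcal R$ and $J$ are $\asymp1$.*

*Proof.* The matrix $J$ satisfies $0\preceq J\preceq I$ and is the identity on $\ker S$. So $1-\kappa_d\gamma_d\le\operatorname{tr}J\le1$. Because $\kappa<1$, (C6) gives $v\asymp1$.

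Next, $b-g=1-\gamma_d$, and $cg\le u-\eta\le Kg$ by the definition of $a$. Thus $bg\le bu/c=\eta v/c$, and
$$(b+g)^2=(1-\gamma_d)^2+4bg=O(\epsilon^2).\tag{D1}$$
Hence $b$, $g$, $e=b/v$ and $u\le\eta+Kg$ are all $O(\epsilon)$. The eigenvalues of $T$ are then $\asymp1$, and $\|S\|=O(1)$ gives the last claim. ∎

### 1. Divergence of the ridgeless variance

**Theorem D1** (Ridgeless divergence). *Assume (1) and (C1) with $\gamma=1$, and any of the three target laws. Then $V(\hat w)\to\infty$ and $\mathbb E_\theta V(\hat w)\to\infty$ in probability. In particular, their medians diverge. No condition is placed on the rank of $\hat P$ or on the training mean.*

*Proof.* Fix a small $\eta>0$. Lemma D1 gives $1/a=O(\sqrt\eta)$ and $a\eta=O(\sqrt\eta)$, so $e\asymp\sqrt\eta$. The minimum in (C2) is $\theta^TRU_cR^T\theta$. By (A1) and Lemma C2,
$$\ell(\eta)=\frac eq\operatorname{Tr}(RJR^T)+o_{\mathbb P}(1).$$
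By Lemma D1 and (C1), the first term lies between $c_1\sqrt\eta$ and $c_2\sqrt\eta$, with $c_1,c_2>0$ independent of $\eta$. On every record, inserting $x_0$ into (C2) gives
$$\ell(\eta)\le\ell(0)+\eta\|x_0\|^2\le\ell(\eta^2)+\eta\|x_0\|^2.\tag{D2}$$
Consequently
$$V(\hat w)\ge c\alpha_d\|x_0\|^2\ge c\alpha\,(c_1\eta^{-1/2}-c_2)-o_{\mathbb P}(1).$$
Averaging (D2) over $\theta$ gives the same bound for $\mathbb E_\theta V(\hat w)$. Since $\eta$ was arbitrary, both diverge. ∎

### 2. The rounded profile

*Critical coefficients —* Let $\lambda_j$ be the eigenvalues of $C^{-1/2}SS^TC^{-1/2}$, and for $t>0$ put
$$\phi(t)=\frac{\operatorname{Tr}[C(tC+SS^T)^{-1}]}{m-1}=\frac1{m-1}\sum_j\frac1{t+\lambda_j}.$$
This function is strictly decreasing, and $(1-\kappa_d)/t\le\phi(t)\le1/t$. So $\phi(\zeta)=1$ has a unique root $\zeta\in[1-\kappa_d,1]$. Put
$$\mathcal R_*=(\zeta C+SS^T)^{-1},\qquad \mathcal H_*=\frac1q\operatorname{Tr}[R(I-S^T\mathcal R_*S)R^T].$$
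The coefficients of Ref. [1] are
$$C_V=\frac{\alpha\mathcal H_*\operatorname{Tr}(C_{\rm te}\mathcal R_*)}{m-1},\qquad C_G=\frac{\mathcal H_*\operatorname{Tr}(B^TB\mathcal R_*)}{m-1},\qquad h=\frac{\zeta\operatorname{Tr}\mathcal R_*}{m-1}.\tag{D3}$$
As in Lemma D1, the eigenvalues of $\mathcal R_*$ and $I-S^T\mathcal R_*S$ are $\asymp1$. Hence $C_V\asymp1$, $h\asymp1$, $C_G\ge0$, and
$$\Delta:=\sqrt{(\gamma-1)^2+4h\eta}\asymp\epsilon .$$

**Theorem D2** (Rounded profile). *Assume (1) and (C1). For every $\eta>0$, the costs $F_\eta$ and $G_\eta$ differ from deterministic numbers by $o_{\mathbb P}(1)$. There are $\epsilon_0,K_0>0$, depending only on $c,K,\kappa,\alpha$, such that for $\epsilon\le\epsilon_0$, with probability tending to one,*
$$|F_\eta-C_V/\Delta|\le K_0,\qquad |G_\eta-C_G/\Delta|\le K_0.$$
*The same statements hold for the target averages.*

Under the trace regularity assumed in Ref. [1], the coefficients (D3) have limits that are continuous at $\gamma=1$. Since $\Delta\to0$ as $(\gamma,\eta)\to(1,0)$, we recover their statement: $F_\eta\sim C_V/\Delta$, and $G_\eta\sim C_G/\Delta$ when the limit of $C_G$ is positive.

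*Proof.* *Costs as derivatives —* At fixed $\eta$ the matrix $W$ is bounded, so by (A1) it suffices to treat the target averages. We have $W^TMW=RU_c'R^T$. Lemma C2 therefore gives
$$\frac{\operatorname{Tr}(W^TMW)}q=\frac{\operatorname{Tr}[R(eJ)'R^T]}q+o_{\mathbb P}(1),\qquad \frac{\operatorname{Tr}(BW)}q=\frac{\operatorname{Tr}(B\mathcal RSR^T)}q+o_{\mathbb P}(1).\tag{D4}$$
By (C3), $\mathbb E_\theta F_\eta$ is the first quantity with $M=\alpha_dC_{\rm te}$. Likewise $\mathbb E_\theta G_\eta$ is the first with $M=B^TB$, minus twice the second, plus one. This proves the first claim. Now let $\epsilon$ be small. The second deterministic term in (D4) is $O(1)$ by Lemma D1, so only $(eJ)'$ remains to be found.

*Values at $z=0$ —* The second relation in (C6) and Lemma D1 give $\phi(v)=1+O(\epsilon)$. The slope of $\phi$ has size $\asymp1$ between $v$ and $\zeta$. Hence $v=\zeta+O(\epsilon)$ and $\|\mathcal R-\mathcal R_*\|=O(\epsilon)$. The third relation gives $g=u\operatorname{tr}\mathcal R+o(1)$, so $bg=\eta\,(h+O(\epsilon))$. By (D1),
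$$b+u\operatorname{tr}\mathcal R=\Delta\,(1+O(\epsilon)).\tag{D5}$$

*Derivatives —* Put $\dot T=eT'=M-ue'I+ev'C$, so that $e\mathcal R'=-\mathcal R\dot T\mathcal R$. Differentiate the last two relations in (C6), using $b=ev$, and multiply by $e$:
$$ee'=\operatorname{tr}(C\mathcal R\dot T\mathcal R)+o(1),$$
$$(b+u\operatorname{tr}\mathcal R)\,e'=\operatorname{tr}(M\mathcal R)-e\,(ev')-u\operatorname{tr}(\mathcal R\dot T\mathcal R)+o(1).$$
In the first equation, $ev'$ has the coefficient $\operatorname{tr}(C\mathcal RC\mathcal R)\asymp1$. So $ev'$ and $\|\dot T\|$ are $O(1+\epsilon|e'|)$. By (D5), the second equation becomes
$$\Delta\,e'=\operatorname{tr}(M\mathcal R_*)+O(\epsilon+\epsilon^2|e'|).$$
Since $\Delta\asymp\epsilon$, for small $\epsilon$ this forces $\epsilon|e'|=O(1)$. Therefore $\|\dot T\|=O(1)$ and $e'=\operatorname{tr}(M\mathcal R_*)/\Delta+O(1)$.

Finally, $(eJ)'=e'J+S^T\mathcal R\dot T\mathcal RS$ and $\gamma_d=1+O(\epsilon)$, so
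$$\frac{\operatorname{Tr}[R(eJ)'R^T]}q=\frac{\mathcal H_*\operatorname{Tr}(M\mathcal R_*)}{(m-1)\,\Delta}+O(1).$$
The two choices of $M$ give the theorem. ∎

*Ridgeless variance near interpolation —* Comparing the minimizers in (C2) gives $\|x_0\|\ge\|W\theta\|$, and hence $V(\hat w)\ge(c/K)F_\eta$. Take $\eta=(\gamma-1)^2$. For small $|\gamma-1|>0$, this shows that $V(\hat w)$ is at least a constant times $|\gamma-1|^{-1}$ with probability tending to one.

*Agreement with the fixed-point definition —* Ref. [1] also expresses its deterministic costs through the exact solution of the first two relations in (C6). The proofs above do not need this solution, but we check that it gives the same numbers. The argument is the usual one for monotone subhomogeneous maps [19].

The exact solution is a fixed point of the map on $(0,1]^2$ given by
$$e_+^{-1}=1+\operatorname{tr}[C(\Lambda+bC+eSS^T)^{-1}],\qquad b_+=\operatorname{tr}\big[(e_+^{-1}I+S^T(\Lambda+bC)^{-1}S)^{-1}\big].$$
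This map is increasing and takes values in $[\delta,1]^2$, for some $\delta\in(0,\eta/(K+\eta)]$ independent of $d$. Under a dilation of $(e,b)$, the logarithmic derivative of $e_+$ is at most $1-e_+\le1-\delta$. That of $b_+$ is then at most $1-\delta$ as well, because $bC\preceq(1-\delta)(\Lambda+bC)$. In logarithmic coordinates, the map is therefore a $(1-\delta)$-contraction for the maximum norm. Its second derivatives, including those in $z$, are bounded on $[\delta/2,1]^2$.

By (C6), our pair $(e,b)$ satisfies the fixed-point equation and its $z$-derivative up to $o(1)$. It therefore agrees with the exact solution, in value and in derivative, up to $o(1)$. So do the deterministic terms in (D4).
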